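# Blocklength-Free Generalization for Transformer Channel Decoders: Localizing the Output Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known generalization bound for the masked Error Correction Code Transformer (ECCT) grows as the square root of the code length. This growth comes from the fully connected output layer, which the parity-check mask leaves unrestricted. We ask what that layer contributes to decoding. Its statistical cost is real: the generalization gap can stay near $1/2$ until the training set size is linear in the code length. Its long-range connections, however, can be cancelled. Evaluating the network on both signs of a received symbol and subtracting the logits turns any $T$-layer masked ECCT into a decoder of radius $2T$. The bit-error-rate (BER) rises by at most a factor $1/p$, where $p$ is the raw error probability of the channel. At fixed mask sparsity, the generalization bound of the new decoder decreases with the code length. For individual bits, both $2T$ and $1/p$ are optimal. At a larger radius, still independent of the code length, the loss can be made arbitrarily small. The localization results hold for every parity-check matrix, every embedding dimension and arbitrary real weights.

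## I. Introduction

Neural decoders for linear codes fall into two families. Model-based decoders attach trainable weights to belief propagation (BP) [1]. Model-free decoders give the channel magnitudes and the syndrome to a generic network, which estimates the multiplicative noise [2]. The ECCT [3] belongs to the second family, and it incorporates the code through an attention mask built from the parity-check matrix.

Generalization bounds are known for both families. Adiga et al. [4] bounded the gap between the true and training BER of neural BP. Zhang, Chen, Jiang and Xia [5] gave a bound for the ECCT of order
$$\sqrt{(L+d^2T)/m} \tag{1}$$
times a logarithmic covering factor, which the mask reduces. Here $L$ is the sequence length, $d$ the embedding dimension, $T$ the depth and $m$ the number of training words. Both bounds require $m$ to grow linearly with the code length $n$. General Transformer bounds do not remove this requirement. The length-independent bounds of [6] read the output from a single position. The VC bounds of [7], for hard attention, count every weight, and one ECCT output already involves at least $L$ weights.

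The term $L$ in (1) is the dimension of one column of the output matrix. This matrix connects each decision to every position of the sequence, so the ECCT is not a local decoder, and the usual limits on local decoding [8], [9] do not apply to it. Some later architectures use length-invariant output modules instead [10], [11], but we know of no analysis of what the dense layer can achieve. This suggests a question: *How far does the output layer let a masked ECCT see, and can its decoding power be kept without a training set that grows with the code?*

In this paper, we answer the question for arbitrary parity-check matrices and memoryless symmetric channels. Our contributions are as follows. (1) We show that a uniform bound on the gap of the ECCT does require $m=\Omega(n)$. (2) We introduce *probing*, which makes any masked ECCT local at the cost of a factor $1/p$ in BER. We prove a generalization bound for probed decoders that decreases with $n$, and we show that the radius and the factor are optimal. (3) We prove that decoders of a radius independent of $n$ match every masked ECCT up to any prescribed additive error.

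Several ideas come from earlier work. Each ECCT output is a diameter-limited perceptron in the sense of Minsky and Papert [12], who already used the fact that a local change of the input affects only nearby summands. Estimating a bit without its own channel value is the extrinsic principle of iterative decoding [8]. Servedio [13] used anti-concentration to approximate linear threshold functions. The additional difficulty in our setting is that the approximation must be computable from the local syndrome, since the decoder never observes the noise.

## II. Preliminaries

### A. Problem Statement

Let $\mathbf H\in\mathbb F_2^{r\times n}$ be a parity-check matrix without zero rows, and let $L=n+r$. A modulated codeword $\mathbf x^s\in\{\pm1\}^n$ is received as $y_i=x_i^sz_i$. The $z_i$ are i.i.d., nonzero and independent of the codeword. Write
$$a_i=|z_i|,\qquad e_i=\mathbb I(z_i<0),\qquad q(a)=\Pr(e_i=1\mid a_i=a),\qquad p=\Pr(e_i=1).$$
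We assume $q\le 1/2$ and $p>0$. This covers the additive white Gaussian noise (AWGN) channel, the binary symmetric channel (BSC, where $a_i=1$) and erasure channels (where $q\in\{0,1/2\}$).

A decoder $f$, possibly randomized, maps $\tilde{\mathbf y}=[\mathbf a,\mathbf s]$, with $\mathbf s=\mathbf H\mathbf e$, to logits $f[1],\dots,f[n]$. With $\operatorname{sign}0=1$, its risks are
$$\mathcal R_j(f)=\Pr(\operatorname{sign}f[j]\ne\operatorname{sign}z_j),\qquad \mathcal R_{\rm BER}(f)=\frac1n\sum_{j=1}^n\mathcal R_j(f).$$
The latter is the BER of the estimate $\hat x_j^s=\operatorname{sign}y_j\cdot\operatorname{sign}f[j]$. Its empirical version on $m$ independent words is $\hat{\mathcal R}_{\rm BER}(f)$, and the generalization gap is $\mathcal R_{\rm BER}(f)-\hat{\mathcal R}_{\rm BER}(f)$.

### B. Two Probabilistic Inequalities

Throughout, $C$ denotes an absolute constant that may change from line to line.

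**Lemma 1 (See [14]).** Let $\zeta_1,\dots,\zeta_n$ be independent, and let each $Y_j\ge0$ be a function of some of them. If every $\zeta_i$ is used by at most $\kappa$ of the $Y_j$, then
$$\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^\kappa)^{1/\kappa}.$$

**Lemma 2 (See [15]).** Every real random variable $Y$ satisfies
$$\sup_x\Pr(|Y-x|\le1)\le C\int_{-1}^1|\mathbb E\exp(\mathrm i\theta Y)|\,d\theta.$$

## III. Main Results

### A. The Masked ECCT and Local Decoders

The $L$ positions of the sequence are the bits and the checks. The *mask graph* joins each check to its bits, and joins two bits when they share a check. Let $B_\ell(t)$ be the ball of radius $\ell$ around position $t$. The sparsity of the mask is $P=\max_t|B_1(t)|$.

**Definition 1 (Masked ECCT, following [5]).** Row $t$ of the initial matrix $\mathbf X\in\mathbb R^{L\times d}$ is $\tilde y_t\mathbf W_{emb}[t,:]$. Each of $T\ge1$ layers, with its own weights, replaces $\mathbf X$ by
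$$\sigma\!\left[\operatorname{Softmax}\!\left(\mathbf X\mathbf W_{QK}\mathbf X^\top+\operatorname{mask}(\mathbf H)\right)\mathbf X\mathbf W_V\mathbf W_{F1}\right]\mathbf W_{F2}.$$
The mask restricts row $t$ of the attention to $B_1(t)$, and the feed-forward network has hidden width $ud$. From the final matrix, set $\mathbf h=\mathbf X\mathbf W_{o1}\in\mathbb R^L$. The output layer computes
$$f[j]=\sum_{t=1}^L\mathbf W_{o2}[t,j]\,h_t. \tag{2}$$

We fix an integer $\kappa$ such that $|B_{2T}(j)|\le\kappa$ for every bit $j$. The choice $\kappa=P^{2T}$ is always valid.

**Definition 2 (Local Decoder).** A decoder has *radius* $\ell$ if its decision on each bit $j$ depends only on $\tilde{\mathbf y}$ restricted to $B_\ell(j)$ and on independent randomness. The least value of $\mathcal R_j$ over such decoders is $\mathcal R_j^*(\ell)$.

**Lemma 3.** (a) The feature $h_t$ depends only on the inputs and embedding rows in $B_T(t)$, and on the weights shared by all positions. (b) For $\ell\ge1$, every check in $B_\ell(t)$ has all its bits in $B_\ell(t)$. Hence the input on $B_\ell(t)$ is a function of the noise on the bits of $B_\ell(t)$.

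*Proof.* Part (a) follows by induction on the layers. Part (b) is clear if the check is $t$ itself. Otherwise a shortest path from $t$ enters the check through one of its bits, and its other bits are adjacent to that one. ∎

Theorems 2 and 5 below use only (2) and Lemma 3. They therefore remain true with several heads, biases, residual connections and layer normalization.

### B. Generalization Cost of the Output Layer

We first check that the dependence on $n$ in (1) is not an artifact of the analysis.

**Theorem 1.** Consider an AWGN channel with noise variance $\rho^2$ and any $\mathbf H$ with $n\ge4P^2$. There is a training rule returning a single-layer ReLU ECCT $f$, with $d=1$ and all weights in $\{0,\pm1\}$, such that
$$\mathcal R_{\rm BER}(f)=\frac12,\qquad \mathbb E\,\hat{\mathcal R}_{\rm BER}(f)\le\frac{C_\rho P^2m}{n},$$
where $C_\rho$ depends only on $\rho$.

*Proof-Sketch of Theorem 1.* Each decision has access to order $n/P^2$ independent magnitudes that say nothing about its bit. Their chance correlations with the training labels add up. See Appendix A.

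### C. Generalization Bound via Probing

Deleting the distant entries of $\mathbf W_{o2}$ can ruin a decoder, because distant terms in (2) may offset large nearby ones. We remove them by subtraction instead.

**Definition 3 (Probed ECCT).** Draw independent *probe levels* $\alpha_1,\dots,\alpha_n$ from the law of $|z_1|$ conditioned on $z_1<0$. Let $\mathbf a^{(j)}$ be $\mathbf a$ with $a_j$ replaced by $\alpha_j$. The probed decoder is
$$f^\Delta[j]=f(\mathbf a^{(j)},\mathbf s)[j]-f(\mathbf a^{(j)},\mathbf s+\mathbf H[:,j])[j].$$
Every training or test word receives fresh probe levels.

On the BSC, $\alpha_j=1$. Probing then simply compares the logits before and after flipping the $j$-th received symbol.

**Theorem 2 (Localization by Probing).** For every masked ECCT $f$, the decoder $f^\Delta$ has radius $2T$, and $f^\Delta[j]$ does not depend on $\mathbf W_{o2}[t,j]$ for $t\notin B_T(j)$. Moreover, for every bit $j$,
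$$\mathcal R_j^*(2T)\le\mathcal R_j(f^\Delta)\le\frac{\mathcal R_j(f)}p.$$

*Proof-Sketch of Theorem 2.* The distant terms agree in the two evaluations. If $f$ is correct for both signs of $z_j$, the difference of its logits has the correct sign. Otherwise $f$ errs with conditional probability at least $q(a_j)$. See Appendix B.

Hard decisions are unchanged when $\mathbf W_{o2}$ is multiplied by a positive constant, so a norm bound on this matrix does not restrict them. We measure the weights by their precision instead.

**Assumption 1.** Every weight belongs to a fixed set of at most $2^b$ real numbers. The resulting class of masked ECCTs is $\mathcal F_b$.

**Theorem 3 (Generalization Bound for Probed ECCT).** Let $N=(2u+2)d^2T+d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F_b$ satisfies
$$\left|\mathcal R_{\rm BER}(f^\Delta)-\hat{\mathcal R}_{\rm BER}(f^\Delta)\right|\le\varepsilon_m\triangleq\sqrt{\frac{\kappa}{2m}\left((d+1)b+\frac{Nb+\ln(2/\delta)}n\right)}.$$

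*Proof-Sketch of Theorem 3.* By Theorem 2, each bit involves at most $\kappa(d+1)$ position-specific weights. For the $N$ shared weights, one word acts like $n/\kappa$ independent samples, as in tail bounds for read-$k$ families [16]. See Appendix C.

Theorems 2 and 3 together give a guarantee relative to the best *unmodified* ECCT.

**Corollary 1.** Let $\hat f$ minimize $\hat{\mathcal R}_{\rm BER}(f^\Delta)$ over $\mathcal F_b$. With probability at least $1-\delta$,
$$\mathcal R_{\rm BER}(\hat f^\Delta)\le\frac1p\min_{f\in\mathcal F_b}\mathcal R_{\rm BER}(f)+2\varepsilon_m.$$

Neither constant in Theorem 2 can be improved, by probing or by any other method.

**Theorem 4 (Optimality).** Fix $T\ge1$ and a BSC with $p<1/2$. There is a sequence of codes, each with two marked bits $j,j'$ and a $T$-layer ReLU ECCT $f$, along which
$$\mathcal R_j(f)\to0,\quad\mathcal R_j^*(2T-1)\to p,\qquad\mathcal R_{j'}(f)\to p^2,\quad\mathcal R_{j'}^*(2T)\to p.$$
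Thus no finite factor suffices at radius $2T-1$, and the best factor at radius $2T$ is $1/p$.

*Proof-Sketch of Theorem 4.* We use a chain of checks that reveals $e_j$ only when it is read in full. A position in the middle sees the whole chain, and the output layer forwards its result. See Appendix D.

### D. Localization with Arbitrarily Small Loss

The factor $1/p$ leaves open whether the output layer gains something from arbitrarily distant syndromes. The next theorem rules this out.

**Theorem 5.** Choose $\eta\in(0,1/2]$ with $\Pr(0<q(a_1)<\eta)\le2^{-4\kappa^2}$. For every masked ECCT $f$, every bit $j$ and every integer $K\ge1$,
$$\mathcal R_j^*(12KT)\le\mathcal R_j(f)+\frac{C\kappa^2\eta^{-\kappa/2}}{\sqrt K}. \tag{3}$$
On an erasure channel, regardless of the sparsity,
$$\left(1-K^{-1/2}\right)\mathcal R_j^*(3KT)\le\mathcal R_j(f). \tag{4}$$

A suitable $\eta$ exists for every channel, and $\eta=p$ works on the BSC. Hence the radius needed for loss $\epsilon$ depends only on $\epsilon$, $P$, $T$ and the channel.

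*Proof-Sketch of Theorem 5.* We surround $j$ by $K$ separating shells and select the one with the least influence on the logit. Averaging the logit over all sign flips in this shell can be done using the syndrome alone. It splits the logit into a local part and an independent remote part, which the decoder can simulate. The other shells fluctuate enough that the averaging rarely changes the decision. See Appendix E.

If the Tanner graph has girth greater than $4\ell$, then $B_\ell(j)$ spans a tree in it. In that case $\ell$ iterations of BP compute the posterior of bit $j$ given the input on this ball [8], so they attain $\mathcal R_j^*(\ell)$. Theorems 2 and 5 now give the following.

**Corollary 2.** Fix the degrees of a regular LDPC code. Let $\beta(\ell)$ be the BER given by density evolution after $\ell$ iterations, and let $\beta(\infty)$ be its limit. If the girth exceeds $8T$, every $T$-layer masked ECCT has $\mathcal R_{\rm BER}(f)\ge p\,\beta(2T)$. If the girth tends to infinity and $T$ is fixed, then $\liminf\mathcal R_{\rm BER}(f)\ge\beta(\infty)$, whatever the widths and weights.

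### E. Asymptotic Scaling and Insights

**Code parameters:** At fixed sparsity, depth, width and precision, a small uniform gap requires $\Omega(n)$ training words for the ECCT of Theorem 1 and $O(1)$ words after probing. The contribution of the shared weights to $\varepsilon_m$ vanishes as $n$ grows. Probing also needs at most $nP^T$ of the $nL$ output weights.

**Number of Attention Layers:** Up to the factor $1/p$, the output layer at most doubles the range of the attention layers, and Theorem 4 shows that doubling occurs. On a regular code of girth greater than $8T$, reaching BER $\epsilon$ takes at least half as many layers as BP takes iterations to reach $\epsilon/p$.

**Sparse Attention:** In [5], sparsity improves only a logarithmic factor. After probing, it removes the polynomial dependence on $n$. Corollary 2 is the matching cost: at fixed depth, the masked ECCT has no asymptotic advantage over fully iterated BP on regular codes of growing girth. These conclusions concern long sparse codes. They give nothing when $B_{2T}(j)$ is the whole graph, as is common for short codes.

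## IV. Conclusion

The dense output layer of the masked ECCT makes the worst-case generalization gap grow with the code length, although its useful range is bounded. Probing removes the dependence on length at the cost of a factor $1/p$, and a larger bounded radius makes the loss arbitrarily small.

The constant in (3) is at least exponential in $\kappa$, and we do not know whether the sparsity-free behavior in (4) extends to the AWGN channel. Theorem 4 concerns individual bits, so a factor better than $1/p$ may hold for the average BER. We have not evaluated probing numerically.

## Appendix A: Proof of Theorem 1

At least $n/P$ bits $t$ share a common value $P_0$ of $|B_1(t)|$. Among them, greedily choose a set $J$ of at least $n/P^2\ge4$ pairwise nonadjacent bits. Let the embedding be the indicator of $J$. Take $u=1$, $\mathbf W_{QK}=0$ and all other shared weights equal to $1$. Then $h_t=a_t/P_0$ for $t\in J$.

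Fix a bit $j$. Form $n_0\ge|J|/4$ disjoint pairs in $J\setminus\{j\}$, and let $\phi_k$ be the difference of the two magnitudes in pair $k$. The $\phi_k$ are i.i.d., symmetric, atomless and independent of $z_j$. For any signs $w_k$, column $j$ of the output layer can realize
$$f[j]=P_0^{-1}\sum_kw_k\phi_k.$$
Every such choice has $\mathcal R_j(f)=1/2$.

On training word $i$, put $\psi_k^{(i)}=\phi_k^{(i)}\operatorname{sign}z_j^{(i)}$. These variables are i.i.d. copies of $\phi_1$. Choose $w_k=\operatorname{sign}\sum_i\psi_k^{(i)}$. The variables $X_k=w_k\psi_k^{(1)}$ are then i.i.d. with $\mathbb EX_k^2=\mathbb E\phi_1^2$.

Khintchine's inequality [17] states that $\mathbb E|\sum_i\pm x_i|\ge\|\mathbf x\|_2/\sqrt2$ for independent fair signs. Together with $\|\mathbf x\|_2\ge\|\mathbf x\|_1/\sqrt m$ and exchangeability, it gives
$$\mathbb EX_k=\frac1m\mathbb E\Big|\sum_i\psi_k^{(i)}\Big|\ge\frac{\mathbb E|\phi_1|}{\sqrt{2m}}.$$
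An error on the first word requires $\sum_kX_k\le0$. By Chebyshev's inequality, this has probability at most $2m\,\mathbb E\phi_1^2/(n_0(\mathbb E|\phi_1|)^2)$. Averaging over words and bits proves the theorem with $C_\rho=8\,\mathbb E\phi_1^2/(\mathbb E|\phi_1|)^2$. ∎

## Appendix B: Proof of Theorem 2

The two inputs in Definition 3 differ only at the checks containing $j$. By Lemma 3, they give the same $h_t$ unless $j\in B_T(t)$. So only the terms with $t\in B_T(j)$ survive the subtraction, and these depend only on the input in $B_{2T}(j)$.

Fix all noise values except $z_j$, and let $F_\pm(\alpha)$ be the value of $f[j]$ when $z_j=\pm\alpha$. Changing the sign of $z_j$ adds $\mathbf H[:,j]$ to the syndrome. Therefore
$$f^\Delta[j]=\operatorname{sign}(z_j)\,\big(F_+(\alpha_j)-F_-(\alpha_j)\big).$$
Call $\alpha$ *good* if $F_+(\alpha)\ge0>F_-(\alpha)$, and *bad* otherwise. If $\alpha_j$ is good, then $f^\Delta$ is correct.

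If $a_j$ is bad, then $f$ errs for at least one sign of $z_j$. Given $a_j$, each sign has probability at least $q(a_j)$. The law of $\alpha_j$ has density $q/p$ with respect to the law of $a_j$. Averaging also over the other noise values, we obtain
$$\mathcal R_j(f)\ge\mathbb E\big[q(a_j)\,\mathbb I(a_j\text{ is bad})\big]=p\Pr(\alpha_j\text{ is bad})\ge p\,\mathcal R_j(f^\Delta).\qquad∎$$

## Appendix C: Proof of Theorem 3

Fix the $N$ shared weights, namely those of the attention layers and $\mathbf W_{o1}$. By Appendix B and Lemma 3, $f^\Delta[j]$ involves at most $\kappa d$ embedding weights and $\kappa$ output weights. These have at most $\exp(A)$ joint values, where $A=\kappa(d+1)b$.

Let $Z_j$ be the maximum, over these values, of the true error probability minus the empirical error rate at bit $j$. Hoeffding's lemma gives, for $\lambda>0$,
$$\mathbb E\exp(\lambda Z_j)\le\exp\big(A+\lambda^2/(8m)\big).$$

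Let $\zeta_i$ collect the noise values and probe levels of bit $i$ over the $m$ words. The $\zeta_i$ are independent, and $Z_j$ uses only those with $i\in B_{2T}(j)$. Each $\zeta_i$ is therefore used by at most $\kappa$ of the $Z_j$. Apply Lemma 1 to $Y_j=\exp(\lambda Z_j/\kappa)$, followed by Markov's inequality with $\lambda=4m\varepsilon_m$:
$$\Pr\Big(\frac1n\sum_jZ_j>\varepsilon_m\Big)\le\exp\Big(\frac n\kappa\big(A-2m\varepsilon_m^2\big)\Big)=\frac\delta2\exp(-Nb).$$

The average of the $Z_j$ bounds the gap of every probed decoder with the given shared weights. A union bound over the at most $2^{Nb}$ choices of shared weights proves one side of the inequality. Reversing the sign of the deviation proves the other. ∎

## Appendix D: Proof of Theorem 4

*1) The code.* Let $G_0=\{j\}$, and let $G_1,\dots,G_{2T}$ be disjoint groups of $w$ further bits, with $w\ge3$ odd. Let $j'$ be one more bit. The checks are:

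- $c_0=\{j',j\}$;
- $c_k=G_{k-1}\cup G_k$ for $1\le k\le2T-1$;
- the $w$ terminal checks $G_{2T-1}\cup\{i\}$ for $i\in G_{2T}$.

Let $Z_k$ be the parity of $\mathbf e$ on $G_k$. The syndromes of $c_1,\dots,c_{2T-1}$ sum to $e_j+Z_{2T-1}$, and the terminal syndromes are $Z_{2T-1}+e_i$. Let $\hat e\in\{0,1\}$ be that sum plus the majority of the terminal syndromes, modulo $2$. Since $p<1/2$, we have $\Pr(\hat e\ne e_j)\to0$ as $w\to\infty$.

*2) Local decoders.* The checks in each of $B_{2T-1}(j)$ and $B_{2T}(j')$ are exactly $c_0,\dots,c_{2T-1}$. The vector $(Z_1,\dots,Z_{2T-1})$ is independent of $(e_j,e_{j'})$ and converges to the uniform distribution. In the limit, only $s_{c_0}=e_j+e_{j'}$ is informative. The Bayes error for either bit therefore tends to $p^2+p(1-p)=p$.

*3) The ECCT.* Fix $t\in G_T$. The ball $B_T(t)$ contains every check used by $\hat e$ and does not contain $j'$. Suppose that
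$$h_t=\hat e-\tfrac12,\qquad h_{c_0}=1-s_{c_0}. \tag{5}$$
Set $f[j]=-h_t$ and $f[j']=h_t+h_{c_0}$. Then $\mathcal R_j(f)\to0$. The logit $f[j']$ is negative exactly when $s_{c_0}=1$ and $\hat e=0$. When $\hat e=e_j$, this decision is wrong exactly if $e_j=e_{j'}=1$. Hence $\mathcal R_{j'}(f)\to p^2$.

It remains to realize (5). A bias-free ReLU network with one hidden layer can interpolate any values on finitely many nonzero nonnegative vectors, provided no two are proportional. To see this, choose $\mathbf g$ so that the ratios $\langle\mathbf g,\mathbf v\rangle/\langle\mathbf 1,\mathbf v\rangle$ are distinct. The units $\operatorname{ReLU}\langle\mathbf g-\theta\mathbf 1,\mathbf v\rangle$, with one $\theta$ just below each ratio, give an invertible triangular system.

Let $S_k(v)$ be the set of bits and violated checks in $B_k(v)$. Take $d=2^L$, with one basis vector $\mathbf b_S$ for each set $S$ of positions. Let embedding row $v$ be $\mathbf b_{\{v\}}$, and put $\mathbf W_{QK}=0$ and $\mathbf W_V=\mathbf I$. We show by induction that, for $u$ large, layer $k$ can output $\mathbf b_{S_k(v)}$ at every position $v$.

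The attention output at $v$ is nonzero and nonnegative. Its support determines $S_k(v)=\bigcup_{v'\in B_1(v)}S_{k-1}(v')$. Within a layer, any two proportional attention outputs are equal. For $k=1$, this holds because in our code the bits of $B_1(v)$ determine $|B_1(v)|$. For $k>1$, it holds because the coordinates sum to $1$. The interpolation fact completes the induction.

Finally, $\mathbf W_{o1}$ can make $h_v$ any function of $S_T(v)$. The set $S_T(c_0)$ always contains $j'$ and $S_T(t)$ never does, so both parts of (5) can be imposed together. ∎

## Appendix E: Proof of Theorem 5

We first prove (3), and may assume $K\ge2$. For a bit $i$, let $\Gamma(i)$ be the set of bits in $B_{2T}(i)$, and write $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$. In parts 1–4, neighbors and paths refer to the graph on bits with closed neighborhoods $\Gamma(i)$. We have $|\Gamma(i)|\le\kappa$, and the bits of any $B_T(t)$ are pairwise neighbors.

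*1) Separating shells.* Call a bit $i$ *stiff* if $0<q(a_i)<\eta$, and *clean* if $\Gamma(i)$ contains no stiff bit. Let $\tau(i)$ be the least number of clean bits on a path from $j$ to $i$, endpoints included. Put $\tau(i)=\infty$ if there is no path. For $1\le k\le K$, define
$$I_k=\{i:\tau(i)<3k\},\qquad S_k=\{i\text{ clean}:\tau(i)=3k\}.$$
A step to a neighbor raises $\tau$ by at most one, and can raise it only if that neighbor is clean. Hence $j\in I_k$, $\Gamma(I_k)\subseteq I_k\cup S_k$, and the sets $\Gamma(S_k)$ are pairwise disjoint.

Let $\mathcal E$ be the event that every self-avoiding path from $j$ with $6K$ vertices has at least $3K$ clean bits. A path violating this has at least $3K/\kappa$ stiff bits in its neighborhood, which has at most $6K\kappa$ elements. There are at most $\kappa^{6K}$ paths, so
$$\Pr(\mathcal E^c)\le\kappa^{6K}\,2^{6K\kappa}\,\big(2^{-4\kappa^2}\big)^{3K/\kappa}=(\kappa2^{-\kappa})^{6K}\le2^{-6K}.$$
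On $\mathcal E$, every $i\in I_K$ is joined to $j$ by a path with fewer than $6K$ vertices. Consequently,
$$B_{2T}(i)\subseteq B_{12KT}(j)\qquad(i\in I_K). \tag{6}$$

*2) The local decoder.* Condition on magnitudes $\mathbf a$ for which $\mathcal E$ holds. The $e_i$ are now independent with means $q_i=q(a_i)$. Let $\Omega$ be the space of binary vectors that vanish wherever $q_i=0$. Write
$$f[j]=F(\mathbf e)=\sum_tg_t(\mathbf H\mathbf e),$$
where $g_t$ reads only the checks in $B_T(t)$.

If $q_i>0$, let $M_i$ be the largest absolute change of $F$ on $\Omega$ caused by flipping $e_i$. Otherwise put $M_i=0$. The change caused by flipping $e_i$ depends only on $\mathbf e_{\Gamma(i)}$. Put $\omega_k=(\sum_{i\in S_k}M_i^2)^{1/2}$. Choose $k$ minimizing $\omega_k$, and denote the corresponding objects by $S$, $I$ and $\omega$.

Let $\boldsymbol\xi$ be uniform on the vectors of $\Omega$ supported on $S$, and define
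$$\bar F(\mathbf e)=\mathbb E_{\boldsymbol\xi}F(\mathbf e+\boldsymbol\xi)=\sum_t\mathbb E_{\boldsymbol\xi}\,g_t(\mathbf s+\mathbf H\boldsymbol\xi).$$
The $t$-th term is still a function of the syndrome on $B_T(t)$. As a function of $\mathbf e\in\Omega$, it depends only on the bits in $B_T(t)\setminus S$.

Let $A$ be the sum of the terms for which $B_T(t)$ meets $I$, and let $A'=\bar F-A$. Since $\Gamma(I)\subseteq I\cup S$, the variable $A$ depends only on $\mathbf e_I$. The variable $A'$ does not depend on $\mathbf e_I$, so it is independent of $(A,e_j)$. By (6), $A$ can be computed from the syndrome on $B_{12KT}(j)$.

Let $\mu=\mathbb E(F-\bar F)$. Our decoder samples an independent copy $A''$ of $A'$ and outputs $\operatorname{sign}(A+A''+\mu)$. Its error probability equals that of $\operatorname{sign}(\bar F+\mu)$. On $\mathcal E^c$ it outputs $1$. Magnitudes outside $B_{12KT}(j)$ are independent of the noise inside that ball, so they act only as independent randomness. The decoder therefore has radius $12KT$.

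Put $Y=F-\bar F-\mu$. The signs of $F$ and $\bar F+\mu$ can differ only if $|F|\le|Y|$.

*3) Size of the perturbation.* Apply the flips in $\boldsymbol\xi$ one at a time and average. This gives $F-\bar F=\sum_{i\in S}\phi_i$, where $|\phi_i|\le M_i$ and $\phi_i$ depends only on $\mathbf e_{\Gamma(i)}$.

Each $\Gamma(i)$ meets $\Gamma(i')$ for at most $\kappa^2$ bits $i'$, including $i$ itself. For these pairs, $|\operatorname{Cov}(\phi_i,\phi_{i'})|\le(M_i^2+M_{i'}^2)/2$. All other covariances vanish. Thus $Y$ is a function of $\mathbf e_{\Gamma(S)}$, and
$$\mathbb E|Y|\le\sqrt{\operatorname{Var}Y}\le\kappa\omega. \tag{7}$$
If $\omega=0$, then $Y=0$ and the two decisions agree. Otherwise we rescale $F$ so that $\omega=1$.

*4) Anti-concentration.* Greedily color each shell $S_k$ other than the chosen one with $\kappa^2$ colors, so that bits of the same color have disjoint sets $\Gamma(i)$. Since $\omega_k\ge1$, some color class has $\sum M_i^2\ge\kappa^{-2}$. Let $J$ be the union of one such class per shell, omitting bits with $M_i=0$. The sets $\Gamma(i)$, $i\in J$, are disjoint from each other and from $\Gamma(S)$. With $v_i=\min(1,M_i^2)$,
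$$V\triangleq\sum_{i\in J}v_i\ge(K-1)/\kappa^2.$$

No $g_t$ depends on two bits of $J$. Hence
$$F=F_0+\sum_{i\in J}e_iD_i,$$
where $F_0$ does not depend on $\mathbf e_J$, and $D_i$ depends only on $\mathbf e_{\Gamma(i)\setminus\{i\}}$. The $D_i$ are independent of each other and of $\mathbf e_{\Gamma(S)}$.

Each $i\in J$ is clean, so every possible pattern on $\Gamma(i)\setminus\{i\}$ has probability at least $\eta^{\kappa-1}$. In particular, $\Pr(|D_i|=M_i)\ge\eta^{\kappa-1}$. Also $\eta\le q_i\le1/2$, which gives
$$|1-q_i+q_i\exp(\mathrm ix)|\le1-q_i(1-q_i)(1-\cos x)\le1-\tfrac\eta2(1-\cos x).$$
Average first over $\mathbf e_J$ and then over the remaining bits outside $\Gamma(S)$. With $\lambda=\eta^\kappa/2$, we obtain
$$\left|\mathbb E\big[\exp(\mathrm i\theta F)\mid\mathbf e_{\Gamma(S)}\big]\right|\le\exp\Big(-\lambda\sum_{i\in J}(1-\cos\theta M_i)\Big).$$

By Hölder's inequality with exponents $V/v_i$, the integral of the right side over $[-1,1]$ is at most
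$$\prod_{i\in J}\left(\int_{-1}^1\exp\Big(-\frac{\lambda V}{v_i}(1-\cos\theta M_i)\Big)d\theta\right)^{v_i/V}.$$
Each inner integral is at most $C/\sqrt{\lambda V}$. If $M_i\le1$, this follows from $1-\cos x\ge x^2/5$ on $[-\pi,\pi]$. If $M_i>1$, substitute $x=\theta M_i$, cover the range by at most $2M_i$ periods, and use the same inequality on each period.

By Lemma 2, conditionally on $\mathbf e_{\Gamma(S)}$, the variable $F$ lies in any given interval of length $2$ with probability at most $C/\sqrt{\lambda V}$. This conditioning fixes $Y$, and at most $1+|Y|$ such intervals cover $[-|Y|,|Y|]$. By (7),
$$\Pr(|F|\le|Y|)\le\frac{C(1+\kappa)}{\sqrt{\lambda V}}\le\frac{C\kappa^2\eta^{-\kappa/2}}{\sqrt K}.$$
Averaging over $\mathbf a$ and adding $\Pr(\mathcal E^c)\le2^{-6K}$ proves (3).

*5) Erasure channels.* Given $\mathbf a$, the vector $\mathbf e$ is uniform on $\Omega$. If the syndrome on $B_{3KT}(j)$ determines $e_j$, the optimal local error is $0$. Otherwise that error is $1/2$, and some $\mathbf c\in\Omega$ with $c_j=1$ satisfies all checks in the ball.

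In the second case, let $\mathbf c^{(k)}$ equal $\mathbf c$ on $B_{3kT}(j)$ and zero elsewhere, for $0\le k<K$. By Lemma 3, $\mathbf H\mathbf c^{(k)}$ is supported on checks at mask distance exactly $3kT+1$ from $j$. No ball $B_T(t)$ meets two of these supports. Therefore, for fixed $\mathbf e$, the logit $F(\mathbf e+\sum_k\gamma_k\mathbf c^{(k)})$ is a real affine function of $\boldsymbol\gamma\in\{0,1\}^K$. The label is $e_j+\sum_k\gamma_k$ modulo $2$.

Let $\varphi(\boldsymbol\gamma)$ be the sign of this logit, and take $\boldsymbol\gamma$ uniform. For each $k$, the absolute correlation of $\varphi$ with parity is at most the probability that flipping $\gamma_k$ changes $\varphi$. Since $\varphi$ is nondecreasing or nonincreasing in $\gamma_k$, that probability equals $|\mathbb E[(-1)^{\gamma_k}\varphi]|$. By Bessel's inequality, the smallest of these $K$ numbers is at most $K^{-1/2}$.

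The vector $\mathbf e+\sum_k\gamma_k\mathbf c^{(k)}$ is again uniform on $\Omega$. So $f$ errs with conditional probability at least $(1-K^{-1/2})/2$. Averaging over $\mathbf a$ proves (4). ∎
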